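# THE VALUE OF CALCULUS RULES FOR CONVEX BLACKBOXES: LEADING EXPONENTS FOR GLOBAL MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calculus rules in derivative-free optimization use the components $f_1,\dots,f_n$ of an objective $F=h(f_1,\dots,f_n)$, and not only the value of $F$. We determine, to leading order, how much this information saves in global minimization. The components are convex Lipschitz blackboxes on the unit ball of $\mathbb R^d$, evaluated exactly, and $h$ is a fixed $C^2$ function with nonvanishing partial derivatives. For fixed $d$ and $\varepsilon\to0$, the best randomized method needs $\varepsilon^{-\alpha d+O(1)}$ evaluations in the worst case to reach accuracy $\varepsilon$, where the $O(1)$ term is bounded independently of $d$. We find $\alpha$, with and without access to the components, for every such $h$. Exactly four pairs occur: $(0,0)$, $(0,\frac14)$, $(\frac12,1)$, and $(\frac12,\frac12)$. They are attained by a sum, a product, a quotient, and a negative power, respectively. The main step is a continuation method that minimizes a product of convex factors bounded away from zero with $O(\varepsilon^{-d/4-6n-18})$ values of the product, for fixed $d$, without seeing any factor.

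**Key words.** derivative-free optimization, calculus rules, evaluation complexity, multiplicative programming, continuation

**AMS subject classifications.** 90C56, 90C26, 90C60

## 1. Introduction

Derivative-free optimization (DFO) studies methods that access a function only through its values. The function is often assembled by a known formula from several simulation outputs. One may then model the outputs separately, or treat the whole formula as one blackbox.

Regis [18] began a calculus for simplex gradients. Hare and Jarry-Bolduc [8] established product, quotient, power, and chain rules, and proposed gradient approximations built from the separate components. Their motivating problem is to minimize a product of probabilities, each returned by a blackbox. They gave examples favoring each approach, and observed large gains for products in their experiments. Similar rules were later obtained for centered gradients and Hessians [9, 10], and gains from observing components have been reported in Bayesian optimization [2]. These works compare particular approximations or algorithms. Behind them lies a question about information: how many evaluations can the *best* method save by seeing the components?

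For a single blackbox in $d$ variables, the cost of global minimization to accuracy $\varepsilon$ is well understood. It is of order $\varepsilon^{-d}$ for Lipschitz functions and $\varepsilon^{-d/2}$ for functions with Lipschitz gradient [16]. For convex functions at high accuracy it is $d^2$ up to logarithms, by the methods of [17, 13] and the recent lower bounds of [11, 20]. Products of a few convex functions can be minimized through families of convex subproblems; see [12, 15] for such methods and related approximation schemes. All of these subproblems use the separate factors. When only the product is observed, we know of no earlier bound better than about $\varepsilon^{-d/2}$, which follows by treating cells of diameter $\sqrt\varepsilon$ one at a time.

We answer the question, to leading order in the exponent, for convex Lipschitz components and every $C^2$ formula whose partial derivatives do not vanish. Table 1 summarizes the answer, and Theorem 3 gives the precise bounds.

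**Table 1.** *The coefficient $\alpha$ in the complexity $\varepsilon^{-\alpha d+O(1)}$. In the examples, the components are convex, Lipschitz, and bounded below by a positive constant.*

| Type | Example | Components observed | Only $F$ observed |
|---|---|---|---|
| Sum | $f_1+f_2$ | $0$ | $0$ |
| Product | $f_1f_2\cdots f_n$, $n\ge2$ | $0$ | $1/4$ |
| Quotient | $f_1/f_2$ | $1/2$ | $1$ |
| Reciprocal | $f_1^{-p}$, $p>0$ | $1/2$ | $1/2$ |

The product row is the main result. Seeing the factors reduces a cost exponential in $d$ to one polynomial in $d$, and this happens for no other type. When the factors are hidden, their existence still halves the leading exponent, from $d/2$ to $d/4$, and no method can lower it further.

The upper bound with exponent $d/4$ is topological. We construct a thin set that can be explored using values of $F$ alone. A fixed point argument shows that this set connects a coarse lattice to a nearly optimal point. The hidden factors enter only in the proof. Following a solution set cell by cell is classical [1]. The square-root saving has the same source as in the approximation of convex bodies by Dudley [6] and Bronshtein and Ivanov [4]. The other upper bounds adapt known techniques, which we credit where they are used.

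Section 2 sets up the model and states the classification. Section 3 treats sums. Sections 4 and 5 treat products, the latter containing the continuation method. Section 6 treats quotients and negative powers, and section 7 lists open questions.

## 2. Evaluation complexity

Let $B$ be the closed Euclidean unit ball of $\mathbb R^d$, where $d\ge2$. We write $e_j$ for the coordinate vectors and $\mathbf 1$ for the vector of ones. Let $Y\subset\mathbb R^n$ be a compact box with nonempty interior.

Throughout, $h$ is $C^2$ on a neighborhood of $Y$, and none of its first partial derivatives vanishes on $Y$. Fix $\mu,M>0$ such that
$$\mu\le|\partial_ih|\le M,\qquad\|\nabla^2h\|\le M\qquad\text{on }Y.$$
For $Y\subset(0,\infty)^n$, this covers every formula built from sums, products, quotients, and nonzero real powers in which each variable occurs once.

A *problem* is a map $f=(f_1,\dots,f_n):B\to Y$ with convex, $1$-Lipschitz components. Put $F=h\circ f$, let $x^*$ be a minimizer of $F$, and let $F^*=F(x^*)$. A point $x\in B$ is an *$\varepsilon$-minimizer* if $F(x)\le F^*+\varepsilon$.

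**Definition 1** (evaluation complexity). *A method knows $h$, $Y$, $d$, and $\varepsilon$, and chooses points of $B$ adaptively, possibly at random. At each point $x$, a component method receives $f(x)$, and a value method receives $F(x)$. Let $N_f(d,\varepsilon)$ be the least budget of evaluations with which a component method returns an $\varepsilon$-minimizer with probability at least $2/3$ on every problem. Define $N_F(d,\varepsilon)$ likewise for value methods.*

Evaluations are exact, and other computations are not counted. Clearly $N_f\le N_F$.

**Definition 2** (types). *The function $h$ is of*

- *sum type if all its partial derivatives are positive and it is quasiconvex on $Y$;*
- *product type if all its partial derivatives are positive and it is not quasiconvex on $Y$;*
- *quotient type if it has partial derivatives of both signs;*
- *reciprocal type if all its partial derivatives are negative.*

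Since $Y$ is connected, $h$ has exactly one type.

**Theorem 3** (classification). *There are constants $c,C,\varepsilon_0>0$ depending only on $h$ and $Y$, and constants $C_d$ depending also on $d$, such that the following hold for $d\ge2$ and $0<\varepsilon\le\varepsilon_0$.*

(i) *For sum type,* $N_f\le N_F\le Cd^2\log(1/\varepsilon)$.

(ii) *For product type,* $N_f\le Cd^2\log(d+1)\,\varepsilon^{-n/2}\log(1/\varepsilon)$, *while*
$$(c/\varepsilon)^{(d-1)/4}\le N_F\le C_d\,\varepsilon^{-d/4-6n-18}.$$

(iii) *For quotient type,*
$$(c/\varepsilon)^{(d-1)/2}\le N_f\le(C/\varepsilon)^{d/2}\log(1/\varepsilon),\qquad(c/\varepsilon)^d\le N_F\le(C/\varepsilon)^d.$$

(iv) *For reciprocal type,* $(c/\varepsilon)^{(d-1)/2}\le N_f\le N_F\le(C/\varepsilon)^{d/2}$.

The proof occupies sections 3–6. Outside section 5, the constants $c$ and $C$ depend only on $h$ and $Y$, and $\varepsilon$ is small in terms of these data.

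We first record a one-sided chain rule. Each $f_i$ extends to a convex $1$-Lipschitz function on $\mathbb R^d$, so it has a subgradient of norm at most $1$ at every point of $B$.

**Lemma 4.** *Suppose all partial derivatives of $h$ are positive. Let $\xi_i$ be a subgradient of $f_i$ at $x$, and put $v=\sum_i\partial_ih(f(x))\xi_i$. Then, for all $x'$,*
$$F(x')\ge F(x)+v^T(x'-x)+\mu\sum_i\big[f_i(x')-f_i(x)-\xi_i^T(x'-x)\big]-\frac M2\|f(x')-f(x)\|^2.\tag{1}$$
*In particular, $F+\frac{nM}2\|\cdot\|^2$ is convex.*

*Proof.* Expand $h$ at $f(x)$ by Taylor's theorem. Each bracket is nonnegative, so its coefficient $\partial_ih(f(x))$ may be replaced by $\mu$. The last claim follows from $\|f(x')-f(x)\|^2\le n\|x'-x\|^2$. ∎

All our lower bounds use the following standard argument.

**Lemma 5.** *Let $y_0\in Y$, let $U_1,\dots,U_N\subset B$ be disjoint, and let $f^1,\dots,f^N$ be problems with $\min h\circ f^j<h(y_0)-\varepsilon$. If $h\circ f^j=h(y_0)$ outside $U_j$ for every $j$, then $N_F\ge2N/3-1$. If $f^j=y_0$ outside $U_j$ for every $j$, then $N_f\ge2N/3-1$.*

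*Proof.* Fix the random choices of a method with budget $T$, and run it on the constant problem $y_0$. Its sample points and output meet at most $T+1$ of the sets $U_j$. For every other $j$, the run on $f^j$ is identical and fails. Averaging over $j$ and the random choices gives $(T+1)/N\ge2/3$. ∎

For a unit vector $a$, define the cap $U(a,\tau)=\{x\in B:a^Tx>1-\tau\}$. For $0<\tau\le1/8$,
$$\text{there are at least }(8\tau)^{-(d-1)/2}\text{ disjoint caps }U(a,\tau).\tag{2}$$
Indeed, $U(a,\tau)$ lies in the open ball of radius $\sqrt{2\tau}$ about $a$. A ball of radius $\delta\le1$ centered on the unit sphere covers at most a fraction $\delta^{d-1}$ of the sphere. Thus a maximal $\sqrt{8\tau}$-separated set of unit vectors gives (2).

### 2.1. Review of known results

We use four published results.

- **Protasov's method** [17]. Let $\varphi$ be continuous and convex on a known convex body in $\mathbb R^d$, and let $0<\delta<1/2$. A deterministic method finds $x$ with $\varphi(x)-\min\varphi\le\delta(\max\varphi-\min\varphi)$ using $O(d^2\log(d+1)\log(1/\delta))$ values of $\varphi$.
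- **Grünbaum's inequality** [7]. A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.
- **The Efron–Stein inequality** [3, Theorem 3.1]. If $W$ is a square integrable function of independent variables $\tau_j$, then $\operatorname{Var}W\le\sum_j\mathbb E\operatorname{Var}_{\tau_j}W$. Here $\operatorname{Var}_{\tau_j}$ is taken with the other variables fixed.
- **Browder's theorem** [5, 19]. Let $X\subset\mathbb R^d$ be a closed ball, $I$ a compact interval, and $T:X\times I\to X$ continuous. Then $\{(x,\theta):T(x,\theta)=x\}$ has a connected subset that projects onto $I$.

## 3. Sum rule

For sum type, simplex gradients of $F$ already provide cutting planes. Taking finite differences at a random point to avoid kinks is an idea of Lee, Sidford, and Vempala [13].

**Proposition 6.** *If $h$ is of sum type, then $N_F\le Cd^2\log(1/\varepsilon)$.*

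*Proof.* Suppose $f$ is differentiable at $x$, and $F(x')\le F(x)$. Put $y=f(x)$ and $y'=f(x')$. On the segment from $y'$ to the top corner of $Y$, choose $z$ with $h(z)=h(y)$. Then $z\ge y'$ and $\|z-y'\|_1\ge(h(y)-h(y'))/M$. Quasiconvexity gives $\nabla h(y)^T(z-y)\le0$. Hence
$$\nabla F(x)^T(x'-x)\le\nabla h(y)^T(y'-y)\le-\frac\mu M\big(F(x)-F(x')\big).\tag{3}$$

Let $\tau=\varepsilon/(4nM)$ and $D_0=(1-\tau/2)B$. The ball $W$ of radius $\tau/2$ about $(1-\tau)x^*$ lies in $D_0$, and $F\le F^*+\varepsilon/2$ on $W$.

At step $k$, let $c_k$ be the centroid of $D_k$, and draw $x_k$ uniformly from a cube of side $s$ about $c_k$. Let $v_k$ be the simplex gradient with entries $(F(x_k+\Delta e_j)-F(x_k))/\Delta$, and set
$$D_{k+1}=\{x\in D_k:v_k^T(x-c_k)\le0\}.$$
After $T$ steps, return the best $x_k$.

By Lemma 4, $\partial_jF$ has total variation at most $C$ on each segment parallel to $e_j$. Therefore $\mathbb E|(v_k)_j-\partial_jF(x_k)|\le C\Delta/s$. Choose $s$, and then $\Delta$, sufficiently small, independently of $f$. All sample points then lie in $B$, and with probability at least $2/3$,
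$$|v_k^T(x'-c_k)-\nabla F(x_k)^T(x'-x_k)|<\frac{\mu\varepsilon}{2M}$$
for all $k<T$ and $x'\in B$.

On this event, suppose no $x_k$ is an $\varepsilon$-minimizer. By (3), $v_k^T(x'-c_k)<0$ on $W$, so $v_k\ne0$ and $W\subset D_T$. Grünbaum's inequality gives $(\tau/2)^d\le(1-1/e)^T$. This is false for $T\ge Cd\log(1/\varepsilon)$. Each step uses $d+1$ evaluations. ∎

## 4. Product rule

With the components available, the parametric approach to multiplicative programming [12] applies. We include a short version for general $h$, without trying to optimize its exponent.

**Proposition 7.** *If all partial derivatives of $h$ are positive, then*
$$N_f\le Cd^2\log(d+1)\,\varepsilon^{-n/2}\log(1/\varepsilon).$$

*Proof.* For $w,y\in Y$, put $a=\nabla h(w)$ and $s_i=\max\{y_i-w_i,-a_i/M\}$, and define
$$q_w(y)=h(w)+a^Ts+\frac M2\|s\|^2.$$
The function $q_w$ is convex and nondecreasing, so $q_w\circ f$ is convex. Since $w+s\in Y$ and $w+s\ge y$, we have $h(y)\le h(w+s)\le q_w(y)$. Replacing $s$ by $y-w$ cannot decrease the quadratic, so
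$$h(y)\le q_w(y)\le h(y)+M\|y-w\|^2.$$
For each $w$ in a $\sqrt{\varepsilon/(2M)}$-net of $Y$, minimize $q_w\circ f$ to accuracy $\varepsilon/2$ by Protasov's method. The subproblem with $w$ nearest to $f(x^*)$ yields an $\varepsilon$-minimizer of $F$. Return the result with the least value of $F$. ∎

Without the components, variation in one factor can cancel variation in another.

*Example 8.* Let $t=a^Tx$ for a unit vector $a$, and take $f_1=e^t/3$ and $f_2=e^{-t}/3$. Either factor reveals $a$, but their product is constant. Now replace $f_2$, for $t\ge1-\tau$, by its tangent at $1-\tau$, where $0<\tau\le1/2$. Both factors are convex with values in $[0.1,1]$. The product is still $1/9$ outside $U(a,\tau)$, while its value at $a$ is at most $(1-\tau^2/2)/9$.

Hiding a perturbation in a cap is a familiar device for ridge functions [14]. The cancellation that makes it possible here occurs for every $h$ of product type.

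**Theorem 9** (lower bound for products). *If $h$ is of product type, then $N_F\ge(c/\varepsilon)^{(d-1)/4}$.*

*Proof.* There are interior points $y,y'$ of $Y$ such that $h$ exceeds $\max\{h(y),h(y')\}$ somewhere between them. For small $\kappa>0$, the curve
$$z(s)=y+s(y'-y)-\kappa s(1-s)\mathbf 1,\qquad0\le s\le1,$$
stays in the interior of $Y$, and $h\circ z$ has a maximum at some $s_0\in(0,1)$. With $y_0=z(s_0)$ and $v=z'(s_0)$, this gives
$$\nabla h(y_0)^Tv=0,\qquad v^T\nabla^2h(y_0)v\le-2\kappa\nabla h(y_0)^T\mathbf 1<0.$$

The implicit function theorem provides a $C^2$ function $\psi$ near $0$ with
$$h(y_0+tv+\psi(t)\mathbf 1)=h(y_0),\qquad\psi(0)=\psi'(0)=0,\qquad\psi''(0)>0.$$
After scaling $v$ down, we may assume that $\psi$ is defined on $[-1,1]$, that $b:=\min\psi''>0$, and that $v$ and $\psi''$ are as small as we wish. For a unit vector $a$, put $t=a^Tx$ and
$$f^a(x)=y_0+tv+\Big(\psi(t)-\frac b2(t-1+\tau)_+^2\Big)\mathbf 1.$$
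Its components are convex and $1$-Lipschitz, and its values lie in $Y$.

Outside $U(a,\tau)$ we have $h\circ f^a=h(y_0)$, while $h(f^a(a))\le h(y_0)-\mu b\tau^2/2$. Take $\tau=2\sqrt{\varepsilon/(\mu b)}$, and apply (2) and Lemma 5. ∎

These components have Lipschitz gradients, so the separation persists under the smoothness assumption of [8].

## 5. A continuation method for hidden products

In this section, all partial derivatives of $h$ are positive. Constants may depend on $d$, $h$, and $Y$, but never on $f$ or $\varepsilon$. We take $\varepsilon$ small in terms of $d$, $h$, and $Y$, and set
$$m=n+1,\qquad\rho=\varepsilon^{1/4},\qquad\eta=\varepsilon^3.$$

### 5.1. Removing the constraint

On $2B$, let $\gamma(x)=\max\{1,\|x\|\}$. With $K_0=1+\max_{y\in Y}\|y\|_\infty$, define
$$g_i(x)=\gamma(x)\big(f_i(x/\gamma(x))+K_0\big)\quad(i\le n),\qquad g_m(x)=\gamma(x).$$
The perspective $(x,\gamma)\mapsto\gamma(f_i(x/\gamma)+K_0)$ is convex on $\{\gamma\ge\max(1,\|x\|)\}$. It is nondecreasing in $\gamma$, because $f_i+K_0\ge1$ and $f_i$ is $1$-Lipschitz. Hence each $g_i$ is convex. Each is also $L$-Lipschitz for a constant $L$.

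The map $g$ takes values in the compact convex set
$$Z=\{(\gamma(y+K_0\mathbf 1),\gamma):y\in Y,\ 1\le\gamma\le2\}.$$
On $Z$, define $H(z,\gamma)=\gamma h(z/\gamma-K_0\mathbf 1)+K_1(\gamma-1)$. Choose $K_1\ge\max_Y|h|$ so large that $\partial_\gamma H\ge\mu$. Then all partial derivatives of $H$ are at least $\mu$. Enlarge $M$ so that $\|\nabla^2H\|\le M$ on $Z$.

The function
$$\Phi(x):=H(g(x))=\gamma(x)F(x/\gamma(x))+K_1(\gamma(x)-1)$$
is Lipschitz and costs one evaluation of $F$. It equals $F$ on $B$, and $\Phi(x)\ge F(x/\gamma(x))$ on $2B$. It therefore suffices to minimize $\Phi$, whose minimizer $x^*$ is interior to $2B$. Inequality (1) holds with $(\Phi,H,g)$ in place of $(F,h,f)$.

### 5.2. Smoothing

We use Steklov averaging. Let $\zeta=\zeta'+\zeta''$, where $\zeta'$ and $\zeta''$ are independent and uniform on $[-\varepsilon,\varepsilon]^d$. For $x\in\frac32B$, put
$$G(x)=\mathbb E\,\Phi(x+\zeta),\qquad\bar g(x)=\mathbb E\,g(x+\zeta).$$
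Almost surely $g$ is differentiable at $x+\zeta$, and $\nabla G(x)=\mathbb E\nabla\Phi(x+\zeta)$. In particular, $\|\nabla G\|\le C$.

In general $G\ne H\circ\bar g$. We will work at the scale $\eta$, far below the smoothing radius, so this discrepancy cannot be treated as a small additive error. The next lemma shows that the convexity of the components absorbs it.

**Lemma 10.** *For all $x,x'\in\frac32B$,*
$$(\nabla G(x')-\nabla G(x))^T(x'-x)\ge-M\|\bar g(x')-\bar g(x)\|^2.$$

*Proof.* Put $u=x'-x$. For a convex $L$-Lipschitz function $\varphi$ on $\mathbb R^d$, let
$$W=\varphi(x'+\zeta)-\varphi(x+\zeta),\qquad D=(\nabla\varphi(x'+\zeta)-\nabla\varphi(x+\zeta))^Tu\ge0.$$
We claim that
$$\operatorname{Var}W\le2dL\varepsilon\,\mathbb ED.\tag{4}$$

By mollification and dominated convergence, we may assume $\varphi$ is smooth. Fix all but one of the $2d$ coordinates of $(\zeta',\zeta'')$. Call the remaining one $\tau$, and let $e_j$ be its direction. With $Q=\nabla^2\varphi(x+su+\zeta)\succeq0$,
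$$\frac{\partial W}{\partial\tau}=\int_0^1e_j^TQu\,ds,\qquad D=\int_0^1u^TQu\,ds.$$
For each $s$, we have $\int_{-\varepsilon}^\varepsilon e_j^TQe_j\,d\tau\le2L$. By the Cauchy–Schwarz inequality,
$$\Big(\max_\tau W-\min_\tau W\Big)^2\le\iint e_j^TQe_j\,ds\,d\tau\iint u^TQu\,ds\,d\tau\le4L\varepsilon\,\mathbb E_\tau D.$$
Thus $\operatorname{Var}_\tau W\le L\varepsilon\,\mathbb E_\tau D$, and the Efron–Stein inequality gives (4).

Let $W_i$ and $D_i$ correspond to a convex $L$-Lipschitz extension of $g_i$. Apply (1) to $x+\zeta$ and $x'+\zeta$ in both orders, add, and take expectations. This yields
$$(\nabla G(x')-\nabla G(x))^Tu\ge\sum_{i=1}^m\Big(\mu\,\mathbb ED_i-M\operatorname{Var}W_i-M(\mathbb EW_i)^2\Big).$$
When $2dLM\varepsilon\le\mu$, the result follows from (4). ∎

Near $x^*$, the failure of convexity is controlled by $m$ linear forms.

**Lemma 11.** *There are a constant $r\in(0,1/4]$ and an $m\times d$ matrix $A$, depending on $f$, such that $\|A\|\le\sqrt mL$ and*
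$$\nabla G(x)^Tu\ge\frac12(\Phi(x)-F^*)-2M\|Au\|^2-C\varepsilon$$
*whenever $u=x-x^*$ satisfies $\|u\|\le r$.*

*Proof.* Put $a=\nabla H(g(x^*))$, $w=g(x)-g(x^*)$, and $\delta=\Phi(x)-F^*\ge0$. Taylor's theorem gives
$$|a^Tw-\delta|\le\frac M2\|w\|^2.\tag{5}$$
In particular $a^Tw\ge-C\|u\|^2$, so $0$ is a subgradient of the convex function $a^Tg$ at $x^*$. By the subdifferential sum rule, there is a matrix $A$ whose $i$th row is a subgradient of $g_i$ at $x^*$, with $a^TA=0$.

The vector $b=w-Au$ is nonnegative, and $a^Tb=a^Tw$. Hence
$$\mu\|b\|\le\delta+\frac M2\|w\|^2,\qquad\|b\|\le2\sqrt mL\|u\|.$$
Choose $r\le1/4$ with $16\sqrt mLMr\le\mu$. For $\|u\|\le2r$, multiplying these two bounds gives
$$\|w\|^2\le2\|Au\|^2+2\|b\|^2\le2\|Au\|^2+\frac\delta{2M}+\frac14\|w\|^2.$$
Therefore $\|w\|^2\le4\|Au\|^2+\delta/M$. If $g$ is differentiable at $x$, then (1) with $x'=x^*$ gives
$$\nabla\Phi(x)^Tu\ge\delta-\frac M2\|w\|^2\ge\frac\delta2-2M\|Au\|^2.$$
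For $\|u\|\le r$, apply this inequality at $x+\zeta$ and take expectations. Since $\|\zeta\|\le C\varepsilon$ and $\Phi$ is Lipschitz, the resulting errors total at most $C\varepsilon$. ∎

### 5.3. A thin set that leads to the minimum

Let $\Sigma$ be the union of the convex hulls of all subsets of $\rho\mathbb Z^d$ that have at most $m+1$ points and diameter at most $(1+\sqrt d)\rho$. Its pieces have dimension at most $m$. Write $\Sigma_R=\Sigma\cap RB$, and define
$$P(x,\theta)=x+\theta\nabla G(x),\qquad0\le\theta\le\rho^{-2}.$$
The method will explore the set on which $P\in\Sigma_R$. Neither $g$ nor $A$ appears in the definition of this set.

**Lemma 12** (connection). *There are a constant $R$ and a connected set $\Gamma\subset\frac54B\times[0,\rho^{-2}]$ with the following properties.*

(i) $P(\Gamma)\subset\Sigma_R$.

(ii) *$\Gamma$ meets $\Sigma_R\times\{0\}$.*

(iii) *$\Gamma$ contains a point $(x,\rho^{-2})$ with $\Phi(x)\le F^*+C\varepsilon$.*

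*Proof.* Take $r$ and $A$ from Lemma 11. Triangulate $\mathbb R^m$ so finely that $q\mapsto x^*-A^Tq$ maps each simplex to a set of diameter at most $\rho$. Round the image of each vertex to a nearest point of $\rho\mathbb Z^d$, and extend affinely over each simplex. This defines a continuous map $\pi:\mathbb R^m\to\Sigma$ with
$$\|\pi(q)-(x^*-A^Tq)\|\le\sqrt d\,\rho.\tag{6}$$

Let $X$ be the closed ball of radius $r$ about $x^*$, let $\Pi_X$ be the projection onto it, and put $K=2M+1$. Apply Browder's theorem to
$$T(x,\theta)=\Pi_X\Big(\pi\big(K\theta A(x-x^*)\big)-\theta\nabla G(x)\Big).$$
We obtain a connected set $\Gamma$ of fixed points that projects onto $[0,\rho^{-2}]$.

Let $(x,\theta)\in\Gamma$ and $u=x-x^*$. The fixed point equation says that
$$\pi(K\theta Au)=P(x,\theta)+\nu u,\tag{7}$$
where $\nu\ge0$, and $\nu=0$ unless $\|u\|=r$. By (6),
$$\|(1+\nu)u+\theta\nabla G(x)+K\theta A^TAu\|\le\sqrt d\,\rho.$$
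Take the inner product with $u$ and use Lemma 11:
$$\|u\|^2+\frac\theta2(\Phi(x)-F^*)+\theta\|Au\|^2\le\sqrt d\,\rho\|u\|+C\theta\varepsilon.$$
Since $\theta\varepsilon\le\rho^2$, it follows that
$$\|u\|^2+\theta(\Phi(x)-F^*)+\theta\|Au\|^2\le C\rho^2.\tag{8}$$

All three terms in (8) are nonnegative. The first gives $\|u\|<r$, so $\nu=0$ and $P(x,\theta)\in\Sigma$. The third gives $\theta\|Au\|\le C\rho\sqrt\theta\le C$, so $\|P(x,\theta)\|$ is at most a constant $R$ by (6) and (7). This proves (i), and (ii) follows from $P(x,0)=x$. At $\theta=\rho^{-2}$, the second term gives $\Phi(x)-F^*\le C\rho^4=C\varepsilon$. ∎

A *cell* is a product $Q\times I$. Here $Q$ is a closed cube of the grid $\eta\mathbb Z^d$ that meets $\frac54B$, and $I$ is a nonempty set $[j\eta,(j+1)\eta]\cap[0,\rho^{-2}]$ with $j$ a nonnegative integer. Call a cell *relevant* if $P$ maps one of its points to within $2\eta$ of $\Sigma_R$.

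**Lemma 13** (counting). *There are at most $C\rho^{-d-2}\eta^{-2m-1}$ relevant cells.*

*Proof.* In each relevant cell, choose a point $(x,\theta)$ as in the definition. Label the cell by rounding $\theta$ to $\eta\mathbb Z$, $P(x,\theta)$ to $\eta\mathbb Z^d$, and $\bar g(x)$ to $\rho\eta\mathbb Z^m$.

The set $\Sigma_R$ lies in $O(\rho^{-d})$ convex pieces of dimension at most $m$ and diameter $O(\rho)$. The number of labels is therefore at most
$$C\cdot\frac{\rho^{-2}}\eta\cdot\rho^{-d}\Big(\frac\rho\eta\Big)^m\cdot(\rho\eta)^{-m}=C\rho^{-d-2}\eta^{-2m-1}.$$

Suppose $(x,\theta)$ and $(x',\theta')$ have the same label. Since $\nabla G$ is bounded, $\|P(x',\theta)-P(x,\theta)\|\le C\eta$. By Lemma 10,
$$\begin{aligned}
C\eta\|x'-x\|&\ge(P(x',\theta)-P(x,\theta))^T(x'-x)\\
&\ge\|x'-x\|^2-\theta M\|\bar g(x')-\bar g(x)\|^2\\
&\ge\|x'-x\|^2-C\eta^2.
\end{aligned}$$
Thus $\|x'-x\|\le C\eta$. Also $|\theta'-\theta|\le\eta$, so each label belongs to at most $C$ cells. ∎

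### 5.4. The algorithm

To test a cell, we approximate $P$ using a simplex Jacobian of $\nabla G$.

**Lemma 14** (local models). *For each cell, one can construct a random map $\widehat P$ on that cell from $O(\varepsilon^{-8}\log(1/\varepsilon))$ values of $F$. With probability at least $2/3$, these maps satisfy $\|\widehat P-P\|\le\eta$ on all cells simultaneously.*

*Proof.* We have $G=\Phi*\omega*\omega$, where $\omega$ is the uniform density on $[-\varepsilon,\varepsilon]^d$. Each $\partial_j\omega$ is a signed measure of total variation $1/\varepsilon$. The third derivatives $\partial_i\Phi*\partial_j\omega*\partial_k\omega$ are therefore bounded by $C\varepsilon^{-2}$, so $\nabla^2G$ is $C\varepsilon^{-2}$-Lipschitz.

Put $\zeta^{(j)}=\zeta-\zeta'_je_j$. Then
$$\partial_jG(x)=\mathbb E\,\frac{\Phi(x+\zeta^{(j)}+\varepsilon e_j)-\Phi(x+\zeta^{(j)}-\varepsilon e_j)}{2\varepsilon},$$
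and the quotient is bounded by a constant. The cubes $Q$ have $O(\varepsilon^{-3d})$ vertices in total. By Hoeffding's inequality and a union bound, $O(\varepsilon^{-8}\log(1/\varepsilon))$ samples per vertex estimate $\nabla G$ within $\varepsilon^4$ at all vertices, with probability at least $2/3$. Samples at a vertex are drawn only when it is needed.

On $Q=x_0+[0,\eta]^d$, let $V$ be the affine interpolant of the estimates at $x_0,x_0+\eta e_1,\dots,x_0+\eta e_d$. Comparison with the first-order Taylor polynomial of $\nabla G$ at $x_0$ gives
$$\|V-\nabla G\|\le C(\varepsilon^{-2}\eta^2+\varepsilon^4)\le C\varepsilon^4\quad\text{on }Q.$$
Set $\widehat P(x,\theta)=x+\theta V(x)$. Its error is at most $C\varepsilon^{7/2}\le\eta$. ∎

**Algorithm 1: Minimizing a hidden product.**

0. **Initialize.** Queue every cell that meets $\Sigma_R\times\{0\}$.
1. **Test.** Remove a cell $Q\times I$ from the queue. Record $\Phi$ at the center of $Q$, and construct $\widehat P$. Accept the cell if $\widehat P$ maps one of its points to within $\eta$ of $\Sigma_R$.
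2. **Continue.** If the cell is accepted, queue every cell that touches it and has not been queued before. If the queue is nonempty, go to step 1.
3. **Return** $x/\gamma(x)$, where $x$ is a center with the least recorded value.

**Theorem 15** (upper bound for products). *If all partial derivatives of $h$ are positive, then*
$$N_F(d,\varepsilon)\le C_d\,\varepsilon^{-d/4-6n-18}.$$

*Proof.* Suppose the event in Lemma 14 occurs. Every accepted cell is then relevant. Every cell containing a point with $P\in\Sigma_R$ is accepted, and this includes all initial cells. Since a cell touches at most $3^{d+1}$ cells, Lemma 13 bounds the number of evaluations by
$$C\rho^{-d-2}\eta^{-2m-1}\varepsilon^{-8}\log(1/\varepsilon)=C\varepsilon^{-d/4-6n-35/2}\log(1/\varepsilon).$$
We impose this budget on every run.

By Lemma 12(i), all cells meeting $\Gamma$ are accepted when tested. They form a finite closed cover of a connected set, so any two are joined by a chain of touching cells that meet $\Gamma$. By Lemma 12(ii), one of them is an initial cell. Hence all of them are visited.

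By Lemma 12(iii), some recorded value is at most $F^*+C\varepsilon$. The output is therefore a $C\varepsilon$-minimizer of $F$. Replacing $\varepsilon$ by $\varepsilon/C$ proves the bound for small $\varepsilon$. Enlarging $C_d$ covers all $\varepsilon\le\varepsilon_0$. ∎

Algorithm 1 uses only $Y$ and bounds on $h$ and its derivatives. It therefore also applies when the outer function is itself a blackbox with such bounds, as in the chain rule setting of [8].

## 6. Quotient and power rules

A negative partial derivative makes the problem exponentially hard even for component methods. The upper bound below is a version for functions of the construction in [4, 6].

**Proposition 16.** *For every $h$, $N_f\le(C/\varepsilon)^{d/2}\log(1/\varepsilon)$. If some partial derivative of $h$ is negative, then $N_f\ge(c/\varepsilon)^{(d-1)/2}$.*

*Proof.* Fix $i$. For $p$ in a $\sqrt\varepsilon$-net of $2B$ of size at most $(C/\varepsilon)^{d/2}$, let $x_p$ minimize $f_i+\frac12\|\cdot-p\|^2$ on $B$. By optimality,
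$$\ell_p(x):=f_i(x_p)+(p-x_p)^T(x-x_p)\le f_i(x)\qquad(x\in B).$$
If $\xi$ is a subgradient of $f_i$ at $x$ with $\|\xi\|\le1$, then
$$f_i(x)-\ell_p(x)\le(x+\xi-p)^T(x-x_p)-\|x-x_p\|^2\le\frac14\|x+\xi-p\|^2.$$
Hence $\max_p\ell_p$ approximates $f_i$ within $\varepsilon/4$ on $B$.

By strong convexity, Protasov's method with accuracy $\varepsilon^2/2$ locates $x_p$ within distance $\varepsilon$. This determines $\ell_p$ within $C\varepsilon$ on $B$. Do this for all $i$, project the resulting model of $f$ onto $Y$, and minimize its composition with $h$. We obtain a $C\varepsilon$-minimizer, and rescaling $\varepsilon$ gives the upper bound.

If $\partial_ih<0$, let $y_0$ be interior to $Y$, and put $\tau=2\varepsilon/\mu$. Apply (2) and Lemma 5 to $f^a(x)=y_0+(a^Tx-1+\tau)_+e_i$. ∎

**Proposition 17** (negative powers). *If $h$ is of reciprocal type, then $N_F\le(C/\varepsilon)^{d/2}$.*

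*Proof.* Lemma 4, applied to $-h$, gives a vector $v$ with $\|v\|\le nM$ and
$$0\le F(x)-F^*\le v^T(x-x^*)+\frac{nM}2\|x-x^*\|^2\qquad(x\in B).$$
It follows that $v^T(x-x^*)\ge0$ on $B$. Thus either $v=0$, or $\|x^*\|=1$ and $v=-\|v\|x^*$. In the second case, $v^T(x-x^*)=\frac12\|v\|\|x-x^*\|^2$ on the unit sphere. In both cases, a $c\sqrt\varepsilon$-net of $B$ together with a $c\sqrt\varepsilon$-net of the sphere contains an $\varepsilon$-minimizer. ∎

For quotients, the kinks of two components can cancel outside a very small ball.

**Proposition 18** (quotients). *If $h$ is of quotient type, then $(c/\varepsilon)^d\le N_F\le(C/\varepsilon)^d$.*

*Proof.* Since $F$ is $nM$-Lipschitz, a net gives the upper bound.

Assume $\partial_1h>0>\partial_2h$, and let $y_0$ be interior to $Y$. Near $0$ there is a $C^2$ function $\chi$ with $\chi(0)=0$, $\chi'\ge\mu/M$, and
$$h(y_0+\chi(s)e_1+se_2)=h(y_0).$$
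Let $\beta(t)=\kappa(t+t^2)$ on $[0,2]$. We have $(\chi\circ\beta)''\ge2\kappa\mu/M-C\kappa^2$. For small $\kappa>0$, both $\beta$ and $\chi\circ\beta$ are therefore convex, increasing, and $1$-Lipschitz.

Put $\tau=2\varepsilon/(\mu\kappa)$. For $z\in B$, the map
$$f^z(x)=y_0+\chi\big(\beta(\|x-z\|)\big)e_1+\beta\big(\max\{\|x-z\|,\tau\}\big)e_2$$
is a problem when $\kappa$ is small. We have $h(f^z(x))=h(y_0)$ for $\|x-z\|\ge\tau$, while $h(f^z(z))\le h(y_0)-2\varepsilon$. A maximal $2\tau$-separated subset of $B$ has at least $(2\tau)^{-d}$ points, and Lemma 5 applies. ∎

*Proof of Theorem 3.* Part (i) is Proposition 6. Part (ii) combines Proposition 7 with Theorems 9 and 15. Part (iii) combines Propositions 16 and 18, and part (iv) combines Propositions 16 and 17. ∎

## 7. Conclusions and open directions

For convex Lipschitz blackboxes and a $C^2$ outer function with nonvanishing partial derivatives, the leading exponents depend only on the signs of those derivatives and on quasiconvexity. Observing the components leaves the leading exponent unchanged for sums and negative powers. It halves that exponent for quotients. For products, it removes the exponential dependence on the dimension.

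Several questions remain. For hidden products, our exponents differ by an additive term that depends on $n$ but not on $d$. The exact exponent is open even for two factors. Algorithm 1 establishes a complexity bound and is not proposed as a practical solver: its constant depends on $d$, and its exponent is below $d/2$ only when $d>24n+72$. A deterministic method with the same leading exponent would also be of interest.

Lemmas 10 and 11 need a positive lower bound on the partial derivatives of $h$. For a product, this means that the factors stay away from zero. When the factors are probabilities of rare events, the dependence on this lower bound and on sampling noise is the natural next question.
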